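# Labels Alone Can Cause Under-Parameterized Double Descent, but Only Beyond a Norm Ratio of Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Sonthalia proposed that the alignment between the targets and the singular vectors of the data can move the double descent peak into the under-parameterized regime. We ask how uneven the inputs must be before the labels alone can do this, with no penalty and a well-conditioned design. For Gaussian scale mixtures in high dimension, we answer exactly. Let $\rho$ be the ratio of the largest to the smallest input scale. If $\rho\le3$, then no labels, linear or not, produce an under-parameterized peak. If $\rho>3$, then some do. For linear labels whose noise level varies by a factor $s$, a peak is possible if and only if $(\rho-3)(s-3)>8$. Everywhere on this boundary, the peak first appears at four samples per parameter. We also determine how high the peak can be and where it can lie.

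## 1 Introduction

This paper determines when ordinary least squares, on data with no small singular values, gets worse as the sample grows. Let $d$ be the dimension, $n$ the sample size, and $c=d/n$. For Gaussian inputs and noise of variance $\sigma^2$, the limiting excess risk for $c<1$ is $\sigma^2c/(1-c)$ [1]. Its only peak is at the interpolation point $c=1$.

Li and Sonthalia [2] attribute this location to two conditions. The *alignment condition* says that the targets are isotropic in the basis of right singular vectors of the data. The *spectral condition* says that the mean inverse eigenvalue of the sample covariance peaks at $c=1$. They break each condition with an example and obtain a peak at some $c<1$. In their alignment example, the alignment is changed by a ridge penalty, which also changes the estimator. In their spectral example, a Gaussian mixture, the design loses rank at the peak.

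This suggests isolating the first mechanism. Keep the estimator unpenalized, keep the inputs and their spectrum fixed, and vary only the labels. *Which inputs are safe from an under-parameterized peak for every choice of labels?*

**Contributions.** We answer this for mixtures of centered Gaussians with proportional covariances.

- **Risk for arbitrary labels.** We compute the limiting risk, and the effect of one more sample, assuming only a fourth moment bound on the labels (Theorem 1).
- **The boundary for linear labels.** A peak is possible exactly when $(\rho-3)(s-3)>8$, and it first appears at $c=1/4$ (Theorem 2).
- **The threshold for all labels.** Misspecification adds a bias term, but it cannot create a peak when $\rho\le3$ (Theorem 3).
- **Height, location and shape.** For linear labels, we find the largest factor by which more data can hurt (Theorem 4). If the spectrum tends to the Marchenko–Pastur law, the possible peak locations are exactly $0<c<1/4$ (Theorem 5). With no bound on $\rho$, every positive continuous curve can be approximated (Theorem 6).

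**Organization.** Section 2 reviews earlier work. Section 3 gives the model and the risk formula. Section 4 presents the thresholds, and Section 5 describes the peaks beyond them. The proofs are in Appendix A.

## 2 Prior Work on Under-Parameterized Peaks

With linear labels, constant noise variance and a full-rank design, the risk is monotone in $n$, since a new sample can only decrease the inverse of $\sum_i x_ix_i^T$. Chen et al. [3] prove monotonicity in $d$ in the under-parameterized regime, and show that the over-parameterized curve can be designed. Huang et al. [4] trace multiple descent to degenerate covariances. For commuting positive definite covariances and i.i.d. noise, they find only the classical peak. Our inputs belong to that class.

Two works show that inputs of very different sizes can produce peaks, and we do not claim that phenomenon as new. Loog et al. [5] give low-dimensional examples in which a rare, distant point makes the least squares risk increase with $n$. The closest work is that of Moisescu-Pareja and Dohmatob [6]. In a linear random feature model, they show that groups with strongly separated scales produce peaks near the cumulative group sizes. The signal missed by their features acts like noise that grows with the scale, so we view this as the regime of large $\rho$ and $s$.

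To our knowledge, the exact amount of heterogeneity needed has not been determined before. Nor has a guarantee been given that covers all labels on such inputs.

| Inputs | Labels or penalty | Peak at $c<1$ | Reference |
|---|---|---|---|
| Rank one plus noise | Ridge penalty $\mu^2$ | At $1/(1+\mu^2)$ | [2] |
| Degenerate mixture | Constant noise | Where rank is lost | [2] |
| Commuting, positive definite | Constant noise | None | [4] |
| Strongly separated scales | Random features | Near cumulative group sizes | [6] |
| Scale ratio $\rho$ | Linear, noise ratio $s$ | Possible iff $(\rho-3)(s-3)>8$ | Theorem 2 |
| Scale ratio $\rho$ | Arbitrary | Possible iff $\rho>3$ | Theorem 3 |

Our risk formula uses the leave-one-out method, which El Karoui [7] applied to elliptical inputs with independent errors. Patil and Du [8] allow arbitrary labels when the whitened inputs have independent coordinates. Theorem 1 combines varying scales with arbitrary labels.

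## 3 Leverage and Labels Determine the Risk

### 3.1 Model Assumptions

**Assumption 1 (Inputs).** We have $x=\sqrt t\,\Sigma^{1/2}z$, where $\Sigma\succ0$ and $z\sim\mathcal N(0,I_d)$. The scale $t$ is independent of $z$, has mean $1$, and has a law $\pi$ supported in $[t_-,t_+]$ with $t_+=\rho^2t_-$.

A whitened input has length about $\sqrt{td}$, so we call $\rho$ the *norm ratio*.

**Assumption 2 (Labels).** The label $y$ is square integrable and has any joint law with $(t,x)$. The best linear predictor $\beta_*=\Sigma^{-1}\mathbb E[xy]$ satisfies $\mathbb E(y-\beta_*^Tx)^4\le K$.

Given $n>d$ independent samples, put $S=\sum_ix_ix_i^T$ and $\hat\beta=S^{-1}\sum_ix_iy_i$. The expected excess risk is
$$R(n)=\mathbb E\,\|\Sigma^{1/2}(\hat\beta-\beta_*)\|^2 .$$
It is invariant under invertible linear changes of the inputs, so we take $\Sigma=I$ from now on.

The best linear fit at scale $t$ and its residual variance are
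$$\beta(t)=\frac{\mathbb E[xy\mid t]}{t},\qquad \sigma^2(t)=\mathbb E\big[(y-\beta(t)^Tx)^2\mid t\big].$$
Thus $\beta_*=\mathbb E[t\beta(t)]$. We call the labels *linear* if $\beta(t)$ is constant and $\sigma$ is not almost surely zero. This covers $y=\beta^Tx+\xi$ with any nonzero noise satisfying $\mathbb E[\xi\mid t,x]=0$. Linear labels have *noise ratio at most $s$* if $\sigma_-\le\sigma(t)\le s\sigma_-$ for some $\sigma_->0$.

### 3.2 Expected Risk and Its Slope

For $c\in(0,1)$, let $a=a(c)>0$ be the unique solution of
$$\mathbb E\,\ell=c,\qquad\text{where}\quad \ell=\ell(t)=\frac{ta}{1+ta}.$$
Here $\ell(t)$ is the limiting leverage of a training point of scale $t$. Define
$$D=\mathbb E[\ell(1-\ell)],\qquad \bar\beta=\frac{\mathbb E[\ell\,\beta(t)]}{c},\qquad u=\beta(t)-\bar\beta,\qquad h=\frac{\sigma^2(t)}t+\|u\|^2 .$$

**Theorem 1 (Risk Formula).** *Let*
$$\mathcal R(c)=\|\bar\beta-\beta_*\|^2+V(c),\qquad V(c)=\frac{\mathbb E[\ell^2h]}{D}.$$
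*Fix $\rho$, $K$ and a compact interval $\mathcal I\subset(0,1)$. As $d\to\infty$,*
$$R(n)=\mathcal R(c)+o(1),\qquad n\big(R(n-1)-R(n)\big)=c\,\mathcal R'(c)+o(1),$$
*uniformly over $c=d/n\in\mathcal I$ and over all models satisfying Assumptions 1 and 2.*

*Sketch.* Leaving out one point shows that its effective weight in the fit is $1-\ell(t)$. Under these weights, the residual $y-\bar\beta^Tx$ is uncorrelated with $x$. This removes the cross terms, however $y$ depends on $x$. ∎

More data helps where $\mathcal R'>0$. By an *under-parameterized peak* we mean a local maximum of $\mathcal R$ in $(0,1)$.

Write a dot for $d/d\log a$. Since $\dot c=D>0$, the derivatives $\dot{\mathcal R}$ and $\mathcal R'$ have the same sign. Let $P_0$ be the law of $t$ reweighted by $\ell(1-\ell)$. For linear labels, let $P_1$ be $P_0$ reweighted by $\sigma^2(t)$. Denote the corresponding expectations by $\mathbb E_0$ and $\mathbb E_1$.

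**Lemma 1 (Slope).** *Put $p=\mathbb E[\ell^2u]/c$, $q=\beta_*-\bar\beta$, and $J=\mathbb E[\ell^2h\,(1-2\ell+2\mathbb E_0\ell)]/D$. Then*
$$\dot{\mathcal R}=J+\frac{2c}{D}\|p\|^2+2p^Tq. \tag{1}$$
*For linear labels,*
$$\mathcal R=a\,\mathbb E_0\sigma^2,\qquad \dot{\mathcal R}/\mathcal R=1-2\,(\mathbb E_1\ell-\mathbb E_0\ell). \tag{2}$$

So for linear labels, *more data hurts exactly when weighting by the noise raises the mean leverage by more than one half.*

For linear labels, rescaling $t$ only multiplies the formula for $\mathcal R$ by a constant. We therefore drop the normalization $\mathbb Et=1$ when only the shape matters.

## 4 The Threshold for a Peak

### 4.1 Linear Labels

Let $M(\rho,s)$ be the model with linear labels and Gaussian noise in which
$$(\sqrt t,\sigma)=\begin{cases}(1,1)&\text{with probability } s/(1+s),\\ (\rho,s)&\text{with probability } 1/(1+s).\end{cases}$$

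**Theorem 2 (Phase Boundary).** *Let $\rho,s\ge1$. Consider all models with linear labels, norm ratio at most $\rho$, and noise ratio at most $s$.*

1. *If $(\rho-3)(s-3)\le8$, then $\mathcal R$ is strictly increasing for every such model.*
2. *If $(\rho-3)(s-3)>8$, then $M(\rho,s)$ has an under-parameterized peak.*
3. *If $(\rho-3)(s-3)=8$, then $\mathcal R'(c)=0$ if and only if $c=1/4$ and $(t,\sigma)$ is distributed as in $M(\rho,s)$, up to rescaling.*

For example, suppose the pair $(x,y)$ follows Tukey's contaminated normal model $(1-\epsilon)\mathcal N(0,\Omega)+\epsilon\,\mathcal N(0,\rho^2\Omega)$ with $\Omega\succ0$ [9]. Then $s=\rho$, so some $\epsilon$ gives a peak exactly when $\rho>3+2\sqrt2$. For $\rho=10$ and $\epsilon=1/11$, evaluating the formula shows that going from $3.7d$ to $9.3d$ samples raises the excess risk by about $53\%$.

### 4.2 Arbitrary Labels

When $\beta(t)$ varies, least squares is centered at $\bar\beta$ rather than $\beta_*$, and $\bar\beta$ moves with $c$. The resulting term $2p^Tq$ in (1) can be negative. It does not lower the threshold.

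**Theorem 3 (No Peak up to Norm Ratio Three).** *If $\rho\le3$, then for all labels and all $c\in(0,1)$,*
$$\dot{\mathcal R}\ge\frac{3-\rho}{9(\rho+1)}\,V .$$
*Moreover, $\mathcal R$ is strictly increasing unless $y=\beta_*^Tx$ almost surely. For every $\rho>3$, some model with norm ratio $\rho$ has an under-parameterized peak.*

The second part of Theorem 1 turns these results into statements about single samples.

**Corollary 1.** *Suppose $\mathbb E(y-\beta_*^Tx)^2=1$. Assume that either $\rho<3$, or the labels are linear with $(\rho-3)(s-3)<8$. There is a $d_0$, depending only on $\rho,K,\mathcal I$ and, in the second case, $s$, such that $R(n)<R(n-1)$ whenever $d\ge d_0$ and $d/n\in\mathcal I$.*

### 4.3 The Peak Is Due to Alignment Alone

The spectral function of [2] is here $\lim\operatorname{tr}S^{-1}=a(c)$. It increases strictly on $(0,1)$ and diverges at $c=1$, for every $\pi$. With constant noise on the same inputs, (2) gives $\mathcal R=\sigma^2a(c)$, which has no under-parameterized peak.

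Unequal noise levels leave the spectrum unchanged, but the noise vector is no longer isotropic in the basis of right singular vectors. Only the alignment condition fails, which confirms the proposal of [2] without any penalty.

**Connection to Prior Double Descent Theory.** Nothing becomes singular at these peaks, since the smallest eigenvalue of $S/n$ stays bounded away from zero. Rare training sets do not carry them either, since the proof shows that $\|\hat\beta-\beta_*\|^2$ is uniformly integrable. Finally, the limiting risk of $M(\rho,s)$ depends on $n$ and $d$ only through $c$. Hence the peak also appears when $n$ is fixed and $d$ varies, which [3] rules out for constant noise.

## 5 Height, Location and Shape of the Peak

All labels in this section are linear. The basic curve is
$$f_\rho(c)=\frac{c}{(1-c)\big(1+(\rho^2-1)c\big)^2}.$$
It is the limiting shape when a vanishing fraction of the inputs are $\rho$ times longer than the rest and carry all of the noise. For $\rho>3$, it has a peak at $c_-$ and a valley at $c_+$, where
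$$c_\pm=\frac{1\pm\gamma}{4},\qquad \gamma=\sqrt{\frac{\rho^2-9}{\rho^2-1}}.$$

**Theorem 4 (Peak Height).** *Let $\rho>3$. Over all models with linear labels and norm ratio at most $\rho$,*
$$\sup\ \sup_{0<c<c'<1}\frac{\mathcal R(c)}{\mathcal R(c')}=\frac{1+\gamma}{1-\gamma}\left(\frac{3-\gamma}{3+\gamma}\right)^3 .$$

This factor grows like $\rho^2/16$.

Next we require the spectrum to approach that of Gaussian data. If $\pi\to\delta_1$ weakly, the limiting spectrum tends to the Marchenko–Pastur law and $a(c)\to c/(1-c)$. The norm and noise ratios may grow along the sequence.

**Theorem 5 (Peak Location for the Marchenko–Pastur Spectrum).** *The limits of $\mathcal R(c)/\mathcal R(1/2)$ along sequences of models with linear labels and $\pi\to\delta_1$ are exactly the functions*
$$F_\mu(c)=\frac{c}{4(1-c)}\int_{[0,\infty]}\left(\frac{1+t}{1-c+ct}\right)^2\mu(dt),$$
*where $\mu$ is a probability measure. Each $F_\mu$ is strictly increasing on $[1/2,1)$. A point $c$ is a local maximum of some $F_\mu$ if and only if $0<c<1/4$.*

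Without any restriction on $\pi$, no constraint on the shape remains.

**Theorem 6 (Arbitrary Curves).** *Let $F$ be positive and continuous on a compact interval $\mathcal I\subset(0,1)$, and let $\epsilon>0$. There is a model with linear labels, finite norm ratio and $\sigma^2(t)=\sigma_0^2t$ such that $\sup_{\mathcal I}|\mathcal R-F|<\epsilon$.*

**Connection to Prior Double Descent Theory.** When $\sigma^2(t)=\sigma_0^2t$, we have $\mathcal R=\sigma_0^2(c/D-1)$. With samples and features exchanged, this is the over-parameterized variance for the population spectrum $\pi$. Separated scales are known to give multiple descent there [10]. Theorem 6 is an under-parameterized counterpart of the designed curves of [3].

## 6 Conclusion

For Gaussian scale mixtures, the labels alone can create an under-parameterized peak exactly when the input scales are allowed to differ by more than a factor of three. For linear labels, uneven inputs and uneven noise trade off along the hyperbola $(\rho-3)(s-3)=8$, and the peak first appears at $n=4d$.

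Our results concern proportional covariances and $n$ proportional to $d$. We do not know whether the threshold three persists for general mixtures with $\Sigma\preceq\Sigma_j\preceq\rho^2\Sigma$. We also do not know whether Theorem 4 holds for arbitrary labels.

## A Proofs

### A.1 Proof of Theorem 1

We use two published facts.

**(F1)** [11] Suppose $d/n\to c$ and the empirical law of $t_1,\dots,t_n$ converges weakly to $\pi$. Then the spectral distribution of $S/n$ converges weakly, almost surely, to a law whose Stieltjes transform satisfies
$$\frac1{m(\zeta)}=-\zeta+\mathbb E\frac{t}{1+ct\,m(\zeta)}.$$

**(F2)** [12, Proposition 10.4] If $Z$ is a $d\times n$ standard Gaussian matrix, $n\ge d+4$ and $v\ge1$, then
$$P\left(\|Z^\dagger\|\ge \frac{e\sqrt n}{n-d+1}\,v\right)\le v^{-(n-d+1)}.$$

Subtracting $\beta_*^Tx$ from $y$, we may assume $\beta_*=0$. Every $\pi$ is supported in $[\rho^{-2},\rho^2]$. By compactness, it suffices to argue along a sequence of models for which $c$ and $\pi$ converge. The quantities $a$ and $D$ are continuous in $(c,\pi)$.

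Write $A\approx B$ if $A-B\to0$ in every $L^k$ with $k<\infty$. Constants $C$ depend only on $\rho,K,\mathcal I$.

#### Step 1: Estimate with random matrix theory

Let $Q=S^{-1}$. Since $S\succeq t_-ZZ^T$, (F2) shows that $\|nQ\|$ is bounded in each $L^k$ for large $d$. It also shows that the spectrum of $S/n$ is bounded away from zero with probability tending to one.

We may therefore evaluate (F1) and its derivative at $\zeta=0$. This gives $c\,m(0)=a$ and
$$m'(0)\,\frac{c^2-c\,\mathbb E\ell^2}{a^2}=1.$$
Since $c-\mathbb E\ell^2=D$, we obtain
$$\operatorname{tr}Q\approx a,\qquad n\operatorname{tr}Q^2\approx b:=a^2/D .$$

The same holds for $Q_1$, the inverse computed without the first sample. Conditionally on $Q_1$, the Gaussian quadratic forms $z_1^TQ_1z_1$ and $nz_1^TQ_1^2z_1$ fluctuate in $L^k$ on the scales $\|Q_1\|_F$ and $n\|Q_1^2\|_F$. Both scales tend to zero in $L^k$. Hence
$$g:=\frac1{1+x_1^TQ_1x_1}\approx1-\ell(t_1),\qquad n\|Q_1x_1\|^2\approx b\,t_1. \tag{3}$$

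#### Step 2: Center the estimator

Put $r=y-\bar\beta^Tx$ and $\theta=\hat\beta-\bar\beta=Q\sum_ix_ir_i$. Since $\mathbb E[t\|\beta(t)\|^2]\le\mathbb Ey^2$, we have $\|\bar\beta\|\le C$. Thus $r$ is bounded in $L^4$. From
$$\|\theta\|^2\le\|nQ\|\cdot\frac1n\sum_ir_i^2$$
and Hölder's inequality, $\|\theta\|$ is bounded in $L^3$.

Since $t(1-\ell)=\ell/a$, the definition of $\bar\beta$ gives
$$\mathbb E[(1-\ell)\,x\,r]=\mathbb E[t(1-\ell)u]=\mathbb E[\ell u]/a=0. \tag{4}$$

Let $\hat\beta_1$ be the estimator without the first sample, and put $\theta_1=\hat\beta_1-\bar\beta$. The Sherman–Morrison formula gives
$$Qx_1=gQ_1x_1,\qquad \theta=\theta_1+gQ_1x_1(r_1-x_1^T\theta_1). \tag{5}$$

Let $v$ be any vector that depends only on the other samples, with $\|v\|$ bounded in $L^3$. Then $(nQ_1v)^Tx_1$ is bounded in $L^2$. By (3) and Hölder's inequality, followed by independence and (4),
$$n\,\mathbb E[v^TQx_1r_1]=\mathbb E[nQ_1v]^T\,\mathbb E[(1-\ell)xr]+o(1)=o(1). \tag{6}$$

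Taking $v$ to be a deterministic unit vector and using exchangeability gives $\|\mathbb E\theta\|\to0$. The same argument with $n-1$ samples, keeping $a$ and $\bar\beta$ unchanged, gives $\|\mathbb E\theta_1\|\to0$.

#### Step 3: Compute the risk

By exchangeability, $\mathbb E\|\theta\|^2=n\,\mathbb E[\theta^TQx_1r_1]$. Insert (5), apply (6) with $v=\theta_1$, and then use (3):
$$\begin{aligned}
\mathbb E\|\theta\|^2&=\mathbb E\big[g^2\,n\|Q_1x_1\|^2\,r_1(r_1-x_1^T\theta_1)\big]+o(1)\\
&=b\,\mathbb E[t(1-\ell)^2r^2]-b\,\mathbb E[t(1-\ell)^2r\,x]^T\,\mathbb E\theta_1+o(1).
\end{aligned}$$
The replacement is valid because $r_1(r_1-x_1^T\theta_1)$ is bounded in $L^{3/2}$.

Testing against unit vectors shows that $\mathbb E[t(1-\ell)^2rx]$ has bounded norm, so the second term vanishes in the limit. For the first term, $\mathbb E[r^2\mid t]=th$ and $bt^2(1-\ell)^2=\ell^2/D$. Hence $\mathbb E\|\theta\|^2=V+o(1)$, and
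$$R(n)=\mathbb E\|\bar\beta+\theta\|^2=\|\bar\beta\|^2+V+o(1).$$

#### Step 4: Compute the effect of one sample

Put $e_1=y_1-x_1^T\hat\beta_1$, which is bounded in $L^3$. By (5),
$$n\big(R(n-1)-R(n)\big)=-2\,\mathbb E\big[g\,e_1\,(nQ_1\hat\beta_1)^Tx_1\big]-\mathbb E\big[g^2\,n\|Q_1x_1\|^2e_1^2\big].$$
Use (3) and integrate out the first sample. The right side becomes $\Psi(n)+o(1)$, where
$$\Psi(n)=\mathbb E\big[\hat\beta_1^T(nQ_1)(k_1\hat\beta_1+v_1)+k_2\|\hat\beta_1\|^2+v_2^T\hat\beta_1+k_3\big].$$
The scalars $k_j$ and vectors $v_j$ are deterministic. They are bounded and Lipschitz in $c$, uniformly over the models.

Now add at most $\epsilon n$ new samples, where $\epsilon\le1$. Write $Q'$ and $\hat\beta'$ for the updated $Q_1$ and $\hat\beta_1$. The normal equations and the Woodbury identity give
$$\|\hat\beta'-\hat\beta_1\|^2\le\|Q_1\|\sum_{\rm new}(y_j-x_j^T\hat\beta_1)^2,\qquad 0\preceq Q_1-Q'\preceq Q_1\Big(\sum_{\rm new}x_jx_j^T\Big)Q_1 .$$
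The first bound has expectation at most $C\epsilon$. The last matrix has conditional mean at most $\epsilon nQ_1^2$.

So replacing $Q_1$ by $Q'$ in $\Psi$ costs $O(\epsilon)$, by Cauchy–Schwarz for the form $Q_1-Q'$. Replacing $\hat\beta_1$ by $\hat\beta'$ then costs $O(\sqrt\epsilon)$, by Hölder's inequality. Updating $n$ and the coefficients costs $O(\epsilon)$. Thus
$$|\Psi(j)-\Psi(n)|\le C\sqrt\epsilon\qquad\text{for } n\le j\le n':=\lfloor(1+\epsilon)n\rfloor .$$

Summing the increments of $R$ gives
$$R(n)-R(n')=\big(\Psi(n)+O(\sqrt\epsilon)\big)\log(1+\epsilon)+o(1).$$
Apply Step 3 on a slightly larger interval, on which $\mathcal R''$ is uniformly bounded. It shows that the left side also equals
$$\big(c\,\mathcal R'(c)+O(\epsilon)\big)\log(1+\epsilon)+o(1).$$
Let $d\to\infty$ and then $\epsilon\to0$. ∎

### A.2 Proof of Lemma 1

We have $\dot\ell=\ell(1-\ell)$, so $\dot c=D$ and $\dot D=D(1-2\mathbb E_0\ell)$. Since $\mathbb E[\ell u]=0$,
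$$\dot{\bar\beta}=\frac{\mathbb E[\ell(1-\ell)u]}{c}=-p.$$
Hence $\dot u=\dot q=p$, and the derivative of $\|q\|^2$ is $2p^Tq$. Also
$$\dot V=\frac{\mathbb E\big[\ell^2h\,\big(2(1-\ell)-1+2\mathbb E_0\ell\big)\big]}{D}+\frac{2\,\mathbb E[\ell^2u]^Tp}{D}=J+\frac{2c}D\|p\|^2 .$$
This proves (1).

For linear labels, $u=p=q=0$. Using $\ell^2/t=a\,\ell(1-\ell)$ gives (2). ∎

### A.3 Proof of Theorem 2

For $o>0$ and $k>1$, the AM–GM inequality gives
$$\frac{k^2o}{1+k^2o}-\frac{o}{1+o}=\frac{k^2-1}{1+k^2+k^2o+1/o}\le\frac{k-1}{k+1}, \tag{7}$$
with equality only at $o=1/k$. This is the familiar constant in Birkhoff's contraction theorem [13]. We apply it once to the leverages and once to the noise.

Let $\ell_\pm=\ell(t_\pm)$ and $\delta=\ell_+-\ell_-$. By (7),
$$\delta\le\frac{\rho-1}{\rho+1}.$$

Let $A=\{t:\sigma^2(t)>\mathbb E_0\sigma^2\}$. The total variation distance between $P_1$ and $P_0$ is $\tau=P_1(A)-P_0(A)$. The odds of $A$ under $P_1$ are at most $s^2$ times its odds under $P_0$. So (7) gives
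$$\tau\le\frac{s-1}{s+1}.$$

Since $\mathbb E_1\ell-\mathbb E_0\ell\le\delta\tau$, equation (2) yields
$$\frac{\dot{\mathcal R}}{\mathcal R}\ge1-2\,\frac{(\rho-1)(s-1)}{(\rho+1)(s+1)}=\frac{8-(\rho-3)(s-3)}{(\rho+1)(s+1)}. \tag{8}$$

For $\rho,s>1$, equality in (8) holds exactly when all three bounds are tight:

- The bound on $\delta$ is tight when $\ell_-=1/(1+\rho)$ and $\ell_+=\rho/(1+\rho)$.
- The bound on $\tau$ is tight when $\sigma=s\sigma_-$ on $A$, $\sigma=\sigma_-$ off $A$, and $P_0(A)=1/(1+s)$.
- Given this, the bound by $\delta\tau$ is tight when $t=t_+$ on $A$ and $t=t_-$ off $A$.

In that case $\ell(1-\ell)$ is constant, so $P_0=\pi$. Thus equality holds exactly for the law of $(t,\sigma)$ in $M(\rho,s)$, up to rescaling, at
$$c_*=\frac{\rho+s}{(1+\rho)(1+s)} .$$

If $(\rho-3)(s-3)=8$, then $(1+\rho)(1+s)=4(\rho+s)$, so $c_*=1/4$. This proves parts 1 and 3.

If $(\rho-3)(s-3)>8$, then $M(\rho,s)$ has $\mathcal R'(c_*)<0$. By (2), $\mathcal R(c)\to0$ as $c\to0$. So the maximum of $\mathcal R$ over $(0,c_*]$ is attained in the interior. This proves part 2. ∎

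### A.4 Proof of Theorem 3 and Corollary 1

For $\rho>3$, apply Theorem 2 with $s$ large. For $\rho=1$, we have $u=p=q=0$ and $\dot{\mathcal R}=V$. So assume $1<\rho\le3$, which gives $0<\delta\le1/2$.

Put $o=ta$ and $o_\pm=t_\pm a$. Then $\mathbb Eo=a$ and $o_+\le9o_-$.

#### Step 1: Bound $J$ from below

Define
$$\omega=\frac{\ell_+-\ell}{\delta}=\frac{(o_+-o)(1+o_-)}{(o_+-o_-)(1+o)} .$$
Since $\mathbb E_0\ell\ge\ell_-$ and $2\le1/\delta$,
$$1-2\ell+2\mathbb E_0\ell\ \ge\ 1-2(\ell-\ell_-)\ \ge\ \max\{\omega,\,1-2\delta\}.$$
Therefore
$$J\ge(1-2\delta)V,\qquad DJ\ge\mathbb E[\ell^2\omega\|u\|^2]. \tag{9}$$

#### Step 2: Split the bias

The weight $\omega$ vanishes at the largest scale. We therefore write $q$ as a positive multiple of $p$ plus a remainder whose integrand vanishes there too.

Since $\mathbb E[\ell u]=0$ and $o-\ell=\ell^2(1+o)$,
$$q=\mathbb E[tu]=\frac{\mathbb E[\ell^2(1+o)u]}a=\alpha p-q',$$
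where
$$\alpha=\frac{c(1+o_+)}a,\qquad q'=\frac{\mathbb E[\ell^2(o_+-o)u]}a .$$
Completing the square gives
$$2p^Tq\ge-\frac{\|q'\|^2}{2\alpha}.$$

#### Step 3: Absorb the remainder

By Cauchy–Schwarz and (9),
$$\|q'\|^2\le\frac{DJ}{a^2}\cdot\frac{o_+-o_-}{1+o_-}\,\mathbb E\big[\ell^2(1+o)(o_+-o)\big]\le\frac{DJ}{a}\cdot\frac{(o_+-o_-)^2}{1+o_-}.$$
The last step uses $\ell^2(1+o)\le o$ and $\mathbb Eo=a$.

We also have $D/c\le1-\ell_-=1/(1+o_-)$. Hence
$$\frac{\|q'\|^2}{2\alpha}\le J\cdot\frac{o_+-o_-}{1+o_+}\cdot\frac{o_+-o_-}{2(1+o_-)^2}\le\frac89\,J .$$
Here we used $o_+-o_-\le\frac89o_+$, then $o_+-o_-\le8o_-$ and $(1+o_-)^2\ge4o_-$.

#### Step 4: Combine the bounds

By (1) and (9),
$$\dot{\mathcal R}\ge\frac J9\ge\frac{1-2\delta}{9}\,V\ge\frac{3-\rho}{9(\rho+1)}\,V .$$
By (7), $\delta=1/2$ for at most one value of $a$. Moreover,
$$V=\frac1D\,\mathbb E\left[\frac{\ell^2}{t}(y-\bar\beta^Tx)^2\right]\ge\frac{\ell_-^2}{Dt_+}\,\mathbb E(y-\beta_*^Tx)^2, \tag{10}$$
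because $\beta_*$ minimizes the population loss. This gives strict monotonicity and proves Theorem 3.

For Corollary 1, (10) bounds $V$ below on $\mathcal I$, uniformly over the models. Theorem 3, or (8) in the linear case, then bounds $c\mathcal R'=(c/D)\dot{\mathcal R}$ below by a positive constant. Now apply the second part of Theorem 1. ∎

### A.5 Proof of Theorem 4

The derivative $f_\rho'(c)$ has the sign of $1-(\rho^2-1)c(1-2c)$. So $f_\rho$ decreases on $[c_-,c_+]$ and increases elsewhere.

At either critical point, $1+(\rho^2-1)c=2(\rho^2-1)c(1-c)$. Therefore
$$f_\rho(c_\pm)=\frac1{4(\rho^2-1)^2\,c_\pm(1-c_\pm)^3},$$
and
$$\sup_{c<c'}\frac{f_\rho(c)}{f_\rho(c')}=\frac{c_+(1-c_+)^3}{c_-(1-c_-)^3}=\frac{1+\gamma}{1-\gamma}\left(\frac{3-\gamma}{3+\gamma}\right)^3 .$$

For the upper bound, rescale so that $t_-=1$. Then
$$f_\rho(\ell_-)=\frac{a(1+a)^2}{(1+\rho^2a)^2},$$
whose logarithmic derivative with respect to $\log a$ is $1-2\delta$. By (2), $\dot{\mathcal R}/\mathcal R\ge1-2\delta$. So $\mathcal R/f_\rho(\ell_-)$ is nondecreasing in $c$. Since $\ell_-$ increases with $c$, the upper bound follows.

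For the lower bound, take $(t,\sigma)=(\rho^2,1)$ with probability $\epsilon$ and $(1,0)$ otherwise. As $\epsilon\to0$, we have $a\to c/(1-c)$ and $D\to c(1-c)$. Hence $\mathcal R/\epsilon\to\rho^2f_\rho$. ∎

### A.6 Proof of Theorem 5

Write $\ell_c$ and $D_c$ to show the dependence on $c$. Let $\mu$ be $\pi$ reweighted by $\ell_{1/2}^2\sigma^2/t$. Then
$$\frac{\mathcal R(c)}{\mathcal R(1/2)}=\frac{D_{1/2}}{D_c}\int\left(\frac{\ell_c(t)}{\ell_{1/2}(t)}\right)^2\mu(dt).$$

If $\pi\to\delta_1$, then $a(c)\to c/(1-c)$ and $D_c\to c(1-c)$. Also,
$$\frac{\ell_c(t)}{\ell_{1/2}(t)}\to\frac{c(1+t)}{1-c+ct}\qquad\text{uniformly in } t\in[0,\infty].$$
Passing to a subsequence on which $\mu$ converges on $[0,\infty]$ shows that every limit is some $F_\mu$.

Conversely, any $\mu$ is a weak limit of finitely supported measures on $(0,\infty)$. Each of these is realized by giving its atoms arbitrarily small mass under $\pi$, putting the remaining mass at $1$, and choosing $\sigma$ accordingly.

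Now put $a=c/(1-c)$ and $\ell=ta/(1+ta)\in[0,1]$. Let $m$ and $v$ be the mean and variance of $\ell$ under $\mu$ reweighted by $\big(a(1+t)/(1+ta)\big)^2$. This weight has logarithmic derivative $2(1-\ell)$. Hence
$$\frac{d\log F_\mu}{d\log a}=1+2c-2m,\qquad \dot m=m(1-m)-3v .$$
The first expression is positive for $c>1/2$.

At a critical point $m=c+1/2$, and so
$$\frac{d^2\log F_\mu}{d(\log a)^2}=2c(1-c)-2m(1-m)+6v=2\left(c-\frac14\right)+6v .$$
A local maximum therefore requires $c\le1/4$. At $c=1/4$ it also requires $v=0$ and $m=3/4$, that is, $\mu=\delta_9$. But $F_{\delta_9}$ is proportional to $f_3$, which is strictly increasing.

Finally, given $c\in(0,1/4)$, take
$$\rho^2=1+\frac1{c(1-2c)},\qquad \mu=\delta_{\rho^2}.$$
Then $F_\mu$ is proportional to $f_\rho$, whose peak is at $c_-=c$. ∎

### A.7 Proof of Theorem 6

Extend $F(c)/c$ from $\mathcal I$ to a positive continuous function $f$ on $[0,1]$, and put $\varphi(v)=\int_0^vf$. Let $W$ be uniform on $[0,1]$. For $M>0$, take $t$ proportional to $e^{-M\varphi(W)}$ with mean one. Take Gaussian noise with $\sigma^2(t)=t/M$. Then
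$$\mathcal R=\frac{\mathbb E\ell^2}{MD}=\frac{c}{MD}-\frac1M .$$

Let $\lambda(\xi)=1/(1+e^{-\xi})$. For $v\in(0,1)$, choose $a$ so that $ta=e^{M(\varphi(v)-\varphi(W))}$. As $M\to\infty$,
$$c=\int_0^1\lambda\big(M(\varphi(v)-\varphi(w))\big)\,dw\to v$$
and
$$MD=\int_0^1M\lambda'\big(M(\varphi(v)-\varphi(w))\big)\,dw\to\frac1{f(v)} .$$
The second limit follows by substituting $\xi=M(\varphi(v)-\varphi(w))$ and using $\int\lambda'=1$. Both limits are uniform for $v$ in compact subsets of $(0,1)$, because $f$ is uniformly continuous and bounded below.

Since $c$ increases with $v$, every $c\in\mathcal I$ corresponds to $v=c+o(1)$, uniformly. Hence $\mathcal R(c)\to cf(c)=F(c)$ uniformly on $\mathcal I$. ∎
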